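\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}_*}
\newcommand{\Var}{\mathrm{Var}_*}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Bounding the value of a known left-truncation distribution with an
application to structured finance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual hazard rate estimators for left-truncated data treat the
left-truncation distribution as unknown. Knowing it, as under stationarity,
reduces their asymptotic variance. The size of this reduction is studied for
discrete data with $m$ possible entry ages. Exactly $m-1$ principal relative
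efficiencies are less than one, and their product is the probability of escaping
truncation. The main result is a sharp lower bound for each of them. If the
reciprocal reverse hazard rate rises by at least $\sigma$ per period and the
reciprocal hazard rate falls by at least $\tau$, then the $k$th smallest
efficiency is at least $1-[(1+k\sigma)(1+k\tau)]^{-1}$. For positive $\sigma$ and
$\tau$, equality for a single $k$ characterizes a Dirichlet-multinomial model. In
particular, under stationarity and an increasing hazard rate, the $k$th
efficiency is at least $k/(k+1)$, so no asymptotic variance can be more than
halved. The bounds pass to continuous time, where they extend the known spectral
gap estimate for log-concave slice sampling to every eigenvalue. For a published
sample of securitized auto leases, exact knowledge of the left-truncation
distribution is estimated to reduce any variance by at most about four percent.

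\bigskip
\noindent\textbf{\textit{Keywords:}} asset-backed security, canonical
correlation, Hahn polynomial, length-biased sampling, product-limit estimator,
reverse hazard rate
\end{abstract}

\section{Introduction}

An investor in an auto lease securitization sees only those leases that were
still active when the trust was formed. Lease lifetimes are thus left-truncated,
and the truncation is governed by the number of leases the issuer originated in
each earlier month. An investor who knew these volumes, or who was willing to
assume that they were constant, could estimate the lifetime distribution more
precisely. Such information may be costly to obtain and risky to assume. It is
therefore useful to know beforehand how much it can be worth.

To fix ideas, let $X$ be the lifetime and $Y$ the age at entry to the trust. They
are independent, with distribution functions $F$ and $G$, and a pair is observed
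only if $Y\le X$. For integer-valued $X$ and $Y$ with finite ranges,
\citet{lautier} show that the estimators of the hazard rates of $X$ are
asymptotically normal and independent, as are the estimators of the reverse
hazard rates of $Y$. They also give a test of whether $G$ is a specified
distribution. The leading case is the uniform distribution, or stationarity,
under which methods for length-biased data become available. We ask the question
that follows such a test. If $G$ is indeed the specified distribution, how much
can be gained by using it?

That something is gained is well known \citep[e.g.,][]{wang,asgharian,huang}, but
we have found no general bound on the amount in the truncation literature. The
closest results come from two other subjects. One is the count of spanning trees
of a Ferrers graph by \citet{ehrenborg}. The other is the spectral gap of the
slice sampler \citep{mira,natarovskii,schar,rudolf}, which turns out to be the
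smallest of our efficiencies. Translated to our setting, the last three papers
bound that one efficiency in continuous time under an increasing hazard rate.
Appendix~\ref{sec:lit} gives the details.

Our contributions are as follows. We first show that the product of the
efficiencies is $\alpha=\Pr(Y\le X)$, and we determine which lists of
efficiencies can occur. The determinant behind this identity is equivalent to the
spanning tree formula just mentioned, and what we add is its statistical meaning.
The main result is Theorem~\ref{thm:main}. It bounds every efficiency, directly
in discrete time, under joint shape conditions on the two distributions, and it
identifies the case of equality. The slice sampling estimate is the continuous
limit of its special case $k=1$, $\tau=0$.

Section~\ref{sec:est} defines the estimators and their efficiencies.
Section~\ref{sec:res} states the results, and Section~\ref{sec:app} applies them.
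A short discussion follows. Appendix~\ref{sec:lit} reviews the literature, and
Appendix~\ref{sec:proofs} contains complete proofs.

\section{Estimation}\label{sec:est}

We first recall the sampling model and the two competing estimators. We then
express their relative efficiencies through a recursion in the hazard and reverse
hazard rates.

\subsection{Preliminaries}

We follow the notation of \citet{lautier}, with the time origin shifted so that
their $\Delta$ is zero. Let $2\le m\le\omega$, and let $X$ and $Y$ have strictly
positive probability mass functions $f$ on $\{1,\ldots,\omega\}$ and $g$ on
$\{1,\ldots,m\}$. The data are $n$ independent pairs $(X_i,Y_i)$ from the
distribution $H_*$ with mass function
\[
h_*(x,y)=f(x)g(y)/\alpha,\qquad y\le x.
\]
Its marginals are $f_*$ and $g_*$, and $\E$ and $\Var$ refer to $H_*$. The hazard
rate, reverse hazard rate and at-risk probability are
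\[
\lambda(x)=\frac{f(x)}{\Pr(X\ge x)},\qquad \beta(y)=\frac{g(y)}{G(y)},\qquad
C(x)=\Pr(Y\le x\le X\mid Y\le X).
\]
Our conditions are stated in terms of the reciprocals
\begin{equation}\label{eq:rs}
s_y=1/\beta(y)\quad(1\le y\le m),\qquad r_y=1/\lambda(y)\quad(1\le y<m),\qquad r_m=1.
\end{equation}
Thus $1/r_y$ is the hazard rate of $X'=\min(X,m)$. We have $s_1=r_m=1$, and the
other numbers in \eqref{eq:rs} may take any values greater than one.

\subsection{Estimators}

Let $\bm\Lambda=(\lambda(1),\ldots,\lambda(\omega-1))^\top$ and
$\mathbf B=(\beta(2),\ldots,\beta(m))^\top$. When $G$ is unknown, their estimators
$\hat{\bm\Lambda}_n$ and $\hat{\mathbf B}_n$ have components
\[
\hat\lambda_n(x)=\frac{\sum_i\mathbf 1_{X_i=x}}{\sum_i\mathbf 1_{Y_i\le x\le X_i}},
\qquad
\hat\beta_n(y)=\frac{\sum_i\mathbf 1_{Y_i=y}}{\sum_i\mathbf 1_{Y_i\le y\le X_i}}.
\]
They generate the product-limit estimators of \citet{lynden} and
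\citet{woodroofe}. By \citet[Theorem~3.1]{lautier},
$\sqrt n(\hat{\bm\Lambda}_n-\bm\Lambda)$ converges in law to
$N(\mathbf 0,\bm\Sigma_f)$, where $\bm\Sigma_f$ is diagonal with entries
$\lambda(x)[1-\lambda(x)]/C(x)$. By their Theorem~3.2, the limiting covariance
matrix of $\hat{\mathbf B}_n$ is also diagonal.

When $G$ is known, the maximum likelihood estimator of $f(x)$ is proportional to
$\sum_i\mathbf 1_{X_i=x}/G(x)$. Let $\tilde{\bm\Lambda}_n$ be its vector of hazard
rates. By the delta method, $\sqrt n(\tilde{\bm\Lambda}_n-\bm\Lambda)$ converges in
law to $N(\mathbf 0,\bm\Sigma_0)$, where $\bm\Sigma_0^{-1}$ is the Fisher
information for $\bm\Lambda$ with $G$ known.

\subsection{Efficiencies}

We call the eigenvalues $e_1\le\cdots\le e_{\omega-1}$ of
$\bm\Sigma_0\bm\Sigma_f^{-1}$ the \emph{efficiencies}. To interpret them, consider a
smooth function of $F$, such as a survival probability or an expected cash flow,
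with gradient $\mathbf c\ne\mathbf 0$ in $\bm\Lambda$. The ratio of its asymptotic
variances with and without knowledge of $G$ is
$\mathbf c^\top\bm\Sigma_0\mathbf c/\mathbf c^\top\bm\Sigma_f\mathbf c$. The least
possible ratio is $e_1$, and the ratio is at least $e_k$ on a subspace of gradients
of codimension $k-1$.

Let $1=\rho_0\ge\rho_1\ge\cdots\ge\rho_{m-1}$ be the singular values of the map
$a\mapsto\E[a(Y)\mid X]$ from $L^2(g_*)$ to $L^2(f_*)$. For $k\ge1$, these are the
canonical correlations of $H_*$.

\begin{Lemma}[Canonical Correlations]\label{lem:cc}
We have $e_k=1-\rho_k^2$ for $k<m$, and $e_k=1$ for $k\ge m$. Moreover,
$\rho_1,\ldots,\rho_{m-1}$ are the canonical correlations between
$\hat{\bm\Lambda}_n$ and $\hat{\mathbf B}_n$ in their joint normal limit.
\end{Lemma}

\begin{Lemma}[Recursion]\label{lem:rec}
The numbers $z_k=\rho_k^{-2}$ satisfy $1=z_0<z_1<\cdots<z_{m-1}<\infty$. They are
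the values of $z$ for which the system
\begin{equation}\label{eq:rec}
a_y=b_y+(s_y-1)(b_y-b_{y-1}),\qquad
zb_y=a_y+(r_y-1)(a_y-a_{y+1}),\qquad 1\le y\le m,
\end{equation}
has a nonzero solution. For $z=z_k$, such a solution has $b_1\neq0$, and
$b_1,\ldots,b_m$ has exactly $k$ changes of sign after zeros are discarded.
\end{Lemma}

The undefined terms $b_0$ and $a_{m+1}$ in \eqref{eq:rec} have coefficient zero.

\section{Asymptotic Results}\label{sec:res}

We begin with what holds for all $F$ and $G$. We then impose shape conditions, and
we close the section with continuous time.

\subsection{Product of the Efficiencies}

\begin{theorem}[Product Identity]\label{thm:prod}
For all $F$ and $G$,
\[
e_1e_2\cdots e_{m-1}=\frac{\det\bm\Sigma_0}{\det\bm\Sigma_f}=\alpha,
\qquad\text{and}\qquad \alpha\le e_1<\cdots<e_{m-1}<1.
\]
The limiting correlation matrix of $(\hat{\bm\Lambda}_n,\hat{\mathbf B}_n)$ also has
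determinant $\alpha$. Conversely, every strictly increasing list of $m-1$ numbers
in $(0,1)$ is the list $e_1,\ldots,e_{m-1}$ of some $F$ and $G$.
\end{theorem}

\begin{remark}
Asymptotically, then, knowing $G$ is never worth more than increasing the sample
size from $n$ to $n/\alpha$. The latter is the expected number of leases that must
be originated for $n$ of them to reach the trust.
\end{remark}

\subsection{Monotone Hazard and Reverse Hazard Rates}

Under heavy truncation, $\alpha$ is small and the total loss is large. Without
further conditions, nearly all of it can fall on one function of $F$. The main
result shows that monotone rates force the loss to be spread out.

\begin{theorem}[Sharp Efficiency Bounds]\label{thm:main}
Let $\sigma,\tau\ge0$, and suppose that
\begin{equation}\label{eq:shape}
s_{y+1}-s_y\ge\sigma\quad\text{and}\quad r_y-r_{y+1}\ge\tau,\qquad 1\le y<m.
\end{equation}
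Then
\begin{equation}\label{eq:main}
e_k\ge1-\frac1{(1+k\sigma)(1+k\tau)},\qquad 1\le k<m.
\end{equation}
If $\sigma,\tau>0$, the following are equivalent: equality holds in \eqref{eq:main}
for one $k$; it holds for every $k$; all inequalities in \eqref{eq:shape} are
equalities.
\end{theorem}

In the case of equality, $s_y=1+(y-1)\sigma$ and $r_y=1+(m-y)\tau$. That is,
$(Y-1,X'-Y,m-X')$ is Dirichlet-multinomial under $H_*$, with $m-1$ trials and
parameters $(1/\sigma,1,1/\tau)$.

\begin{proof}[Proof Outline]
In the case of equality, \eqref{eq:rec} is solved by Hahn polynomials of degree $k$
in $(u,v)=(y-1,m-y)$. In general, we evaluate the same polynomials at the real
points $u_y=(s_y-1)/\sigma$, $v_y=(r_y-1)/\tau$. We then compare the angle through
which they have turned in the plane with the angle through which the true solution
$(a_y,b_y)$ has turned.

The comparison requires the Hahn angle to increase in $u$ and decrease in $v$. This
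can fail at noninteger points. Lemma~\ref{lem:mono} shows that it holds wherever the
number $c$ of completed half-turns satisfies $u\ge c$ and $v\ge k-c$. The proof is an
induction on $k$ that lowers the degree in one of two ways, chosen according to the
angle. The true solution makes $k$ half-turns in all and at most one per period, so
these two conditions hold at every point where the angles could cross.
\end{proof}

The conditions \eqref{eq:shape} have simple special cases. Since $Y$ is an age, a
nonincreasing $g$ corresponds to constant or growing origination volume.

\begin{corollary}\label{cor:ifr}
Suppose that $g$ is nonincreasing, as it is under stationarity.
\begin{enumerate}
\item[(i)] If $\lambda$ is nondecreasing on $\{1,\ldots,m-1\}$, then $e_k\ge k/(k+1)$.
\item[(ii)] If $f$ is nondecreasing on $\{1,\ldots,m\}$, then $e_k\ge1-1/(k+1)^2$.
\end{enumerate}
For every $m$ and $k<m$, both bounds are best possible even for uniform $G$. For
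uniform $G$ and unrestricted $F$, the infimum of $e_1$ is $1/m$.
\end{corollary}

Using stationarity can thus divide a variance by nearly $m$ in general, by at most
$2$ under (i), and by at most $4/3$ under (ii). Nothing is assumed about the
lifetime beyond the last entry age.

\begin{remark}
The bounds carry over to parametric models. Let $\bm\Lambda$ depend smoothly on $d$
parameters, with Jacobian $\mathbf D$ of rank $d$. The information is
$\mathbf D^\top\bm\Sigma_f^{-1}\mathbf D$ when $G$ is unknown and
$\mathbf D^\top\bm\Sigma_0^{-1}\mathbf D$ when it is known. By the min-max principle,
the $k$th efficiency in this model is at least $e_k$. Under (i), the ratio of the
generalized variances is therefore at least $\max\{\alpha,1/(d+1)\}$. Likewise, a
correct parametric model for $G$ gives no more information than $G$ itself, so the
lower bounds apply to it as well.
\end{remark}

\subsection{Continuous Time}

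The bounds do not depend on $m$, and so they survive refinement of the time scale.
Let $I$ be an open interval. Let $G$ be the finite-valued distribution function of a
measure on $I$ with positive density $g$. Its total mass may be infinite, as for
length-biased sampling, where $G(y)=y$ on $(0,\infty)$. Let $F$ be a probability
distribution with positive density $f$ on $I$ and any remaining mass at the right
endpoint. Assume $\int G\,dF<\infty$, and let $H_*$ be proportional to
$\mathbf 1_{y\le x}\,dF(x)\,dG(y)$. Define $\rho_0\ge\rho_1\ge\cdots$ as before, using
the max-min formula for singular values.

\begin{corollary}\label{cor:cont}
Let $\sigma,\tau\ge0$. If $G(x)/g(x)-\sigma x$ is nondecreasing and
$[1-F(x)]/f(x)+\tau x$ is nonincreasing on $I$, then
$\rho_k^2\le[(1+k\sigma)(1+k\tau)]^{-1}$ for all $k\ge1$.
\end{corollary}

\begin{remark}
Consider the simple slice sampler for a density proportional to $\exp\{-V(|w|)\}$ on
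$\mathbb R^d$, with $V$ convex and strictly increasing. The radius of the slice and
the norm of the state have joint law $H_*$, with $G(y)=y^d$ and
$1-F(x)=\exp\{V(0)-V(x)\}$. The nonzero spectrum of the sampler consists of the
$\rho_k^2$. Taking $\sigma=1/d$ and $\tau=0$ shows that its $k$th nontrivial
eigenvalue is at most $d/(d+k)$. The case $k=1$ is due to \citet{natarovskii}.
\end{remark}

\section{Application}\label{sec:app}

The first simulation design of \citet{lautier} has $G$ uniform with $m=10$ and a
constant hazard rate of $0.2$ before age $24$. They report $\alpha=0.4463$. By
Theorem~\ref{thm:prod}, nine of the 23 efficiencies are less than one, and their
product is $0.4463$. By Corollary~\ref{cor:ifr}, they are at least
$1/2,2/3,\ldots,9/10$. Solving \eqref{eq:rec} numerically gives $z_1\approx2.83$, so
that $e_1\approx0.65$.

The same authors analyze 866 leases from the Mercedes-Benz Auto Lease Trust 2017-A,
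for which they reject stationarity. An analyst might next try to model the
origination volumes or to obtain them from the issuer. Theorem~\ref{thm:prod} bounds
the benefit in advance. We have
\[
\frac1\alpha=\sum_y\frac{g_*(y)}{\prod_{x<y}[1-\lambda(x)]},
\]
and inserting the rounded estimates from their Table~2 gives $\hat\alpha\approx0.96$.
Up to the sampling error in $\hat\alpha$, exact knowledge of $G$ would reduce the
asymptotic variance of any smooth function of $F$ by at most about four percent. It
would shorten any confidence interval by at most about two percent.

\section{Discussion}

Two facts govern the value of a known left-truncation distribution. The generalized
variance falls by exactly the factor $\alpha$, and under monotone rates each
efficiency is at least its value in a Dirichlet-multinomial model. The first fact is
most useful when truncation is light, as in the lease data. The second remains
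useful when $\alpha$ is small.

We have not treated right-censoring. Censoring after entry removes information from
the follow-up but not from the entry ages, so knowledge of $G$ can then be worth
more than our bounds allow. Sharp bounds in terms of the length of follow-up would
be useful for trusts that are still paying, and we leave them open.

\appendix
\section{Literature Review}\label{sec:lit}

\citet{vardi} studies maximum likelihood under length bias. \citet{wang} assumes a
parametric truncation distribution and obtains an estimator that is more efficient
than the product-limit estimator. \citet{keiding} treat asymptotic normality and
efficiency when $G$ is unrestricted. \citet{asgharian} and \citet{huang} exploit
stationarity for right-censored data. The description of information loss by
projection onto nuisance scores, which underlies Lemma~\ref{lem:cc}, is standard
\citep{bickel}.

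The support of $H_*$ is the edge set of a Ferrers graph. By the matrix-tree theorem,
the identity $\prod_{k\ge1}(1-\rho_k^2)=\alpha$ is equivalent to the weighted spanning
tree formula of \citet{ehrenborg} for that graph. We include a short direct proof.
\citet{ho} recently proved Ehrenborg's conjecture that the same formula is an upper
bound for every bipartite graph. In our terms, this says that the product is at most
$\alpha$ for other observation regions.

The slice sampler is a Gibbs sampler for a distribution of the form $H_*$, and its
spectral gap is $1-\rho_1^2$. The bound $e_1\ge\alpha$ can also be deduced from the
comparison with the independence sampler in \citet{mira}. \citet{natarovskii} prove by
Wasserstein contraction that the gap is at least $1/(d+1)$ in the setting of the
remark after Corollary~\ref{cor:cont}. \citet{rudolf} extend this to general slice
samplers, and \citet{schar} to noninteger $d$. These arguments concern the first
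nontrivial eigenvalue. Exact diagonalizations by classical orthogonal polynomials,
such as the one in our case of equality, are well known \citep{diaconis,griffiths}.

The idea of comparing a whole spectrum with that of a model under a convexity
condition appears for diffusions in \citet{milman}, who uses contracting transport
maps. \citet{tiwari} proves a one-dimensional comparison under a curvature bound in
which equality for one eigenvalue forces the model. Our use of an angle is the
classical method of Pr\"ufer; see \citet[Chapter~4]{teschl} for its discrete form.
Monotonicity of the zeros of Hahn polynomials in their parameters is studied by
\citet{levit} and \citet{sanchez}. We need monotonicity of the whole angle at
noninteger arguments, and we have not found that result, Lemma~\ref{lem:mono}, or
Theorem~\ref{thm:main} elsewhere.

\section{Complete Proofs}\label{sec:proofs}

We use the following classical oscillation theorem \citep[Chapter~II]{gantmacher}. A
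real tridiagonal matrix whose entries next to the diagonal are all negative has real,
simple eigenvalues. An eigenvector for its $(k+1)$th smallest eigenvalue has nonzero
first entry and exactly $k$ changes of sign. For $k=0$ it has no zero entry.

\subsection{Proof of Lemma~\ref{lem:cc}}

\begin{proof}
For $x<\omega$, put $\varepsilon_x=\mathbf 1_{X=x}-\lambda(x)\mathbf 1_{Y\le x\le X}$.
Given $Y$, these are martingale differences under $H_*$. Hence they have conditional
mean zero, are uncorrelated, and have variances $C(x)\lambda(x)[1-\lambda(x)]$. The
derivative of $\log f(X)$ with respect to $\bm\Lambda$ in the direction $\bm\delta$ is
\[
h(X)=\sum_{x<\omega}\frac{\delta_x\varepsilon_x}{\lambda(x)[1-\lambda(x)]}
-\sum_{x<Y}\frac{\delta_x}{1-\lambda(x)}.
\]
The first sum is therefore $h-\E[h\mid Y]$, and its variance is
$\bm\delta^\top\bm\Sigma_f^{-1}\bm\delta$. In particular, $h$ is constant only if
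$\bm\delta=\mathbf 0$. By counting dimensions, $\bm\delta\mapsto h$ is a bijection onto
the functions of $X$ modulo constants. The score for known $G$ is $h-\E h$, so
\begin{equation}\label{eq:ratio}
\frac{\bm\delta^\top\bm\Sigma_f^{-1}\bm\delta}{\bm\delta^\top\bm\Sigma_0^{-1}\bm\delta}
=\frac{\E\Var(h\mid Y)}{\Var h}=1-\frac{\Var\E[h\mid Y]}{\Var h}.
\end{equation}
The min-max principle gives the first claim.

The influence function of $\hat\lambda_n(x)$ is $\varepsilon_x/C(x)$. Those of
$\hat{\bm\Lambda}_n$ thus span the functions $h(X)-\E[h\mid Y]$. Reversing time, those
of $\hat{\mathbf B}_n$ span the functions $a(Y)-\E[a\mid X]$. Take orthonormal bases of
centered singular functions $h_k(X)$, $k<\omega$, and $a_k(Y)$, $k<m$. The first space
has the orthogonal basis consisting of $h_k-\rho_ka_k$ for $k<m$ and $h_k$ for $k\ge m$.
The second has the orthogonal basis $a_k-\rho_kh_k$. Functions with different indices
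are orthogonal. The two functions with index $k<m$ have variance $1-\rho_k^2=e_k>0$ and
covariance $-\rho_k(1-\rho_k^2)$. This proves the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec}}

\begin{proof}
The law of $Y$ given $X$ depends only on $X'$, so we may replace $X$ by $X'$. Let
$Ka=\E[a(Y)\mid X']$, with adjoint $K^*b=\E[b(X')\mid Y]$. Then
\[
s_y(Ka)_y=a_y+(s_y-1)(Ka)_{y-1},\qquad r_y(K^*b)_y=b_y+(r_y-1)(K^*b)_{y+1}.
\]
Thus $K$ and $K^*$ are triangular with diagonals $1/s_y$ and $1/r_y$, and
\begin{equation}\label{eq:det}
z_0z_1\cdots z_{m-1}=\det(KK^*)^{-1}=\prod_{y=1}^m r_ys_y.
\end{equation}
The system \eqref{eq:rec} says that $b=Ka$ and $a=zK^*b$. Eliminating $a$ gives
$\mathbf Jb=(z-1)b$, where
\begin{equation}\label{eq:J}
(\mathbf Jb)_y=\mu_y(b_y-b_{y-1})+\nu_y(b_y-b_{y+1}),\qquad
\mu_y=r_y(s_y-1),\quad \nu_y=(r_y-1)s_{y+1},
\end{equation}
and $\mu_1=\nu_m=0$. The oscillation theorem applied to $\mathbf J$ completes the proof.
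\end{proof}

\subsection{Proof of Theorem~\ref{thm:prod}}

\begin{proof}
The product $\prod_{k\ge1}(z_k-1)$ of the nonzero eigenvalues of $\mathbf J$ is the sum
of its principal minors of order $m-1$. Deleting row and column $x$ leaves two
tridiagonal blocks. By the three-term recurrence for such determinants, these have
determinants $\prod_{y<x}\nu_y$ and $\prod_{y>x}\mu_y$. Since $e_k=(z_k-1)/z_k$,
division by \eqref{eq:det} gives
\[
\prod_{k=1}^{m-1}e_k=\sum_{x=1}^m\frac1{r_x}\prod_{y<x}\Big(1-\frac1{r_y}\Big)
\prod_{y>x}\Big(1-\frac1{s_y}\Big)=\sum_{x=1}^m\Pr(X'=x)G(x)=\alpha.
\]
The inequalities now follow from Lemma~\ref{lem:rec}. The two diagonal blocks of the
limiting correlation matrix are identity matrices, so by Lemma~\ref{lem:cc} its
determinant is $\prod_{k\ge1}(1-\rho_k^2)=\alpha$.

For the converse, take a probability measure whose $m$ atoms are $0$ and the prescribed
numbers $e_k/(1-e_k)$. The Jacobi matrix of its orthonormal polynomials has these atoms
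as eigenvalues. Change the signs of its off-diagonal entries to make them negative,
which preserves the eigenvalues. Then conjugate by the diagonal matrix formed from the
positive null vector. The result has zero row sums, so it has the form of $\mathbf J$ for
some positive $\mu_2,\ldots,\mu_m$ and $\nu_1,\ldots,\nu_{m-1}$. Starting from $r_m=1$,
put $s_y=1+\mu_y/r_y$ and $r_{y-1}=1+\nu_{y-1}/s_y$ for $y=m,\ldots,2$. These numbers
exceed one, so they arise from some $F$ and $G$.
\end{proof}

\subsection{Hahn Polynomials at Real Arguments}

Fix an integer $k\ge0$ and reals $p,q>0$. Write $(x)_j=x(x+1)\cdots(x+j-1)$ and
$\gamma_t=\operatorname{arccot}t\in(0,\pi)$. For real $u$ and $v$, define
\[
w_j=\frac{(-1)^j}{(p+1)_j(q+1)_{k-j}}\binom uj\binom v{k-j},\qquad
\av{h(j)}=\sum_{j=0}^kh(j)w_j,
\]
and put
\[
\Phi=\av1,\qquad\Psi=\av j,\qquad Z=\Psi+\ii\Phi,\qquad
D=\{(u,v):u,v\ge0,\ u+v\ge k\}.
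\]
For every real $t$,
\begin{equation}\label{eq:sine}
\operatorname{Im}(e^{-\ii\gamma_t}Z)=\av{t-j}\sin\gamma_t.
\end{equation}

The first lemma is a form of the classical contiguous relations for Hahn polynomials.

\begin{Lemma}\label{lem:hahn}
Let $\mathsf a=\Phi+\Psi/p$, $\mathsf b=\Phi-\Psi/(k+q)$ and $z=(1+k/p)(1+k/q)$. Then
\begin{align*}
\mathsf a(u,v)&=\mathsf b(u,v)+(u/p)[\mathsf b(u,v)-\mathsf b(u-1,v+1)],\\
z\,\mathsf b(u,v)&=\mathsf a(u,v)+(v/q)[\mathsf a(u,v)-\mathsf a(u+1,v-1)].
\end{align*}
\end{Lemma}

\begin{proof}
Pascal's rule gives
\[
\binom uj\binom v{k-j}-\binom{u-1}j\binom{v+1}{k-j}
=\binom{u-1}{j-1}\binom v{k-j}-\binom{u-1}j\binom v{k-j-1}.
\]
Apply this to $(k+q)\mathsf b=\av{k+q-j}$, shift the index by one in the second sum, and
use $u\binom{u-1}{j-1}=j\binom uj$. We obtain
\[
u(k+q)[\mathsf b(u,v)-\mathsf b(u-1,v+1)]=\av{j(k+q-j)}+\av{j(p+j)}=(k+p+q)\Psi.
\]
The right side equals $p(k+q)(\mathsf a-\mathsf b)$, which proves the first identity.
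Exchanging $(u,p)$ with $(v,q)$ replaces $w_j$ by $(-1)^kw_{k-j}$. It therefore replaces
$\mathsf a$ by $(-1)^k(1+k/q)\mathsf b$ and $\mathsf b$ by $(-1)^k\mathsf a/(1+k/p)$, and
it turns the first identity into the second.
\end{proof}

For $k\ge1$, we lower the degree in two ways, labeled $t=0$ and $t=k$. A superscript
$(t)$ indicates that $(k,p,q,u,v)$ has been replaced as follows, and $D_t$ is the part
of $D$ on which the replacement is used.
\[
\begin{array}{c|c|c|c}
t&\text{replacement}&D_t&\kappa_t\\\hline
0&(k-1,\ p+1,\ q,\ u-1,\ v)&D\cap\{u\ge1\}&u/(p+1)\\
k&(k-1,\ p,\ q+1,\ u,\ v-1)&D\cap\{v\ge1\}&v/(q+1)
\end{array}
\]
From the definition, $-jw_j=\kappa_0w^{(0)}_{j-1}$ and $(k-j)w_j=\kappa_kw^{(k)}_j$. Also,
\[
j(j+p)(v-k+j)w_j=-(k-j+1)(k+q-j+1)(u-j+1)w_{j-1},\qquad1\le j\le k.
\]
Summing the last identity gives $\av{R(j)}=0$, where
\[
R(j)=\frac{j(j+p)(v-k+j)+(k-j)(k+q-j)(u-j)}{L},\qquad L=u+v+k+p+q.
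\]
The cubic terms cancel, and $R$ is a monic quadratic in $j$ with
\begin{equation}\label{eq:R}
R(0)=k(k+q)u/L,\qquad R(k)=k(k+p)v/L.
\end{equation}
Expanding $R$ about $t$ gives $-\av{(t-j)^2}=R(t)\Phi-R'(t)\av{t-j}$. Hence, for
$t\in\{0,k\}$,
\begin{equation}\label{eq:lower}
\kappa_t\Phi^{(t)}=\av{t-j},\qquad
\kappa_t\Psi^{(t)}=R(t)\Phi+[t-\mathbf 1_{t=0}-R'(t)]\av{t-j}.
\end{equation}

\begin{Lemma}\label{lem:angle}
The function $Z$ has no zero in $D$, and it has a continuous argument $\phi$ on $D$ with
$\phi(0,v)=\pi/2$. This argument has the following properties.
\begin{enumerate}
\item[(a)] For fixed $u$, $\phi(u,v)\to\pi/2$ as $v\to\infty$.
\item[(b)] If $k\ge1$ and $t\in\{0,k\}$, then
$\fl{\phi^{(t)}/\pi}=\fl{(\phi-\gamma_t)/\pi}$ on $D_t$.
\item[(c)] $\phi(u,0)=k\pi+\gamma_k$.
\item[(d)] If $k\ge1$, then $\phi>\pi/2$ for $0<u<1$, and $\phi<k\pi+\gamma_k$ for $0<v<1$.
\end{enumerate}
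\end{Lemma}

\begin{proof}
We use induction on $k$. For $k=0$, $Z=\ii$ and the claims are immediate. Let $k\ge1$. If
$u=0$, then $Z=\ii w_0$ with $w_0>0$. If $0<u<1$, then $v>k-1$, so $w_j<0$ for all $j\ge1$
and $\Psi<0$. If $u\ge1$, then $Z=0$ would give $Z^{(0)}=0$ by \eqref{eq:lower}, contrary to
the induction hypothesis. Thus $Z\ne0$ on the convex set $D$, and $\phi$ exists.

(a) As $v\to\infty$, $Z/w_0\to\ii$ uniformly for bounded $u$.

(b) By \eqref{eq:sine} and \eqref{eq:lower}, the imaginary parts of $e^{-\ii\gamma_t}Z$ and
$Z^{(t)}$ have the same sign. Where they vanish, these two numbers equal $\Phi/\sin\gamma_t$
and $R(t)\Phi/\kappa_t$, which have the same sign by \eqref{eq:R}. The two numbers thus lie
together in the upper half-plane, the lower half-plane, or one real half-axis. The difference
$\phi^{(t)}-(\phi-\gamma_t)$ of their arguments is therefore never an odd multiple of $\pi$.
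By (a), it tends to $\gamma_t$ as $v\to\infty$. Since $D_t$ is connected, the difference lies
in $(-\pi,\pi)$ throughout, and (b) follows.

(c) If $v=0$, only $w_k$ is nonzero, so $\phi\equiv\gamma_k\pmod\pi$. By induction,
$\phi^{(0)}=(k-1)\pi+\gamma_{k-1}$. Then (b) places $\phi$ in $[k\pi-\pi/2,k\pi+\pi/2)$.

(d) On the connected set $D\cap\{0<u<1\}$ we found $\cos\phi<0$, and $\phi=\pi/2$ on its edge
$u=0$. Hence $\pi/2<\phi<3\pi/2$ there. On $D\cap\{0<v<1\}$, each $w_j$ with $j<k$ has sign
$(-1)^{k-1}$. By \eqref{eq:sine}, so does $\sin(\phi-\gamma_k)$. With (c), this gives
$(k-1)\pi<\phi-\gamma_k<k\pi$ there.
\end{proof}

The next lemma is the key step.

\begin{Lemma}[Monotonicity]\label{lem:mono}
Let $k\ge1$, $(u,v)\in D$ and $c=\fl{\phi(u,v)/\pi}$. Suppose that $u\ge c$ and $v\ge k-c$.
Then $\partial_u\phi\ge0$ at $(u,v)$, strictly if $v>0$. Likewise $\partial_v\phi\le0$,
strictly if $u>0$.
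\end{Lemma}

\begin{proof}
Let $\partial$ denote either $-\partial_u$ or $\partial_v$, and write
$[U,V]=U\partial V-V\partial U$. Put $W=[\Phi,\Psi]=-|Z|^2\partial\phi$. We must show that
$W\ge0$, with the stated strictness.

If $u=0$, then $W=w_0\,\partial\Psi$. Here $\partial_v\Psi=0$. Also $-\partial_u\Psi>0$,
because $\binom uj$ has derivative $(-1)^{j-1}/j$ at zero for $j\ge1$. If $v=0$, then
$W=-w_k\,\partial\av{k-j}$. Here $\partial_u\av{k-j}=0$, while $\partial_v\av{k-j}$ has sign
$(-1)^{k-1}$ and $w_k$ has sign $(-1)^k$. This settles both edges for all $k$.

We now use induction on $k$, for all $p$ and $q$ at once. If $k=1$, then $(p+1)(q+1)W$ equals
$v$ for $\partial=-\partial_u$ and $u$ for $\partial=\partial_v$, as required.

Let $k\ge2$ and $u,v>0$. Since $R$ is a monic quadratic, $\partial R$ has degree at most one in
$j$. By \eqref{eq:R}, $\partial R(0)<0<\partial R(k)$ for either choice of $\partial$. Thus
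\[
\partial R(j)=\ell\,(j-\xi),\qquad\text{with }\ell>0\text{ and }0<\xi<k.
\]
Let $t\in\{0,k\}$ and $U=\av{t-j}=t\Phi-\Psi$, so that $[U,\Phi]=W$. From \eqref{eq:lower},
\[
\kappa_t^2W^{(t)}=[\kappa_t\Phi^{(t)},\kappa_t\Psi^{(t)}]
=R(t)W+\ell(t-\xi)U\Phi-\ell U^2.
\]
Since $U-(t-\xi)\Phi=\av{\xi-j}$, this reads
\begin{equation}\label{eq:key}
R(t)\,W=\kappa_t^2\,W^{(t)}+\ell\,\av{t-j}\av{\xi-j}.
\end{equation}
Write $\phi=c\pi+\theta$ with $0\le\theta<\pi$. By \eqref{eq:sine}, the last term of
\eqref{eq:key} has the sign of $\sin(\theta-\gamma_t)\sin(\theta-\gamma_\xi)$. Note that
$R(t)>0$ and $0<\gamma_k<\gamma_\xi<\gamma_0=\pi/2$.

Case 1: $\theta\le\gamma_\xi$. Take $t=0$, so that the last term is nonnegative. If $u<1$, then
$c\le0$ and $\phi<\pi/2$, contrary to Lemma~\ref{lem:angle}(d). Hence $(u,v)\in D_0$, and
$\fl{\phi^{(0)}/\pi}=c-1$ by Lemma~\ref{lem:angle}(b). We have $u-1\ge c-1$ and
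$v\ge(k-1)-(c-1)$, so $W^{(0)}\ge0$ by induction. Therefore $W\ge0$.

Case 2: $\theta\ge\gamma_\xi$. Take $t=k$, so that the last term is nonnegative. If $v<1$, then
$c\ge k$ and $\phi>k\pi+\gamma_k$, contrary to Lemma~\ref{lem:angle}(d). Hence $(u,v)\in D_k$,
and $\fl{\phi^{(k)}/\pi}=c$ by Lemma~\ref{lem:angle}(b). We have $u\ge c$ and $v-1\ge(k-1)-c$,
so $W^{(k)}\ge0$ by induction. Therefore $W\ge0$.

If $\theta\ne\gamma_\xi$, the last term of \eqref{eq:key} is positive in the relevant case, and
$W>0$. If $\theta=\gamma_\xi$, both cases apply. The induction hypothesis then gives $W^{(0)}>0$
for $\partial=-\partial_u$, because $v>0$. It gives $W^{(k)}>0$ for $\partial=\partial_v$,
because $u>0$. So again $W>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $1\le k<m$, and assume until the last paragraph that $\sigma,\tau>0$. Use the preceding
notation with $p=1/\sigma$ and $q=1/\tau$, so that $z=(1+k\sigma)(1+k\tau)$. Inequality
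\eqref{eq:main} says that $z_k\ge z$. With $u_y=p(s_y-1)$ and $v_y=q(r_y-1)$, we have $u_1=v_m=0$,
and \eqref{eq:shape} becomes
\begin{equation}\label{eq:uv}
u_{y+1}\ge u_y+1,\qquad v_{y+1}\le v_y-1,\qquad1\le y<m.
\end{equation}
In particular, $(u_y,v_y)$ lies in the quadrant $Q_y=\{u\ge y-1,\ v\ge m-y\}\subset D$. Steps 1--3
prove the following claim: \emph{if $z_k=z$, then all inequalities in \eqref{eq:uv} are equalities.}

\medskip
Step 1: One period. For $u,v>0$, define the linear maps
\[
M_v(a,b)=\Big(a+\frac qv(a-zb),\ b\Big),\qquad
N_u(a,b)=\Big(a,\ b+\frac p{p+u}(a-b)\Big).
\]
The system \eqref{eq:rec} is equivalent to
\[
a_1=b_1,\qquad(a_{y+1},b_{y+1})=N_{u_{y+1}}M_{v_y}(a_y,b_y)\quad(y<m),\qquad a_m=zb_m.
\]
Identify $(a,b)$ with the complex number $\zeta$ for which
$a=\operatorname{Im}\zeta+\operatorname{Re}\zeta/p$ and
$b=\operatorname{Im}\zeta-\operatorname{Re}\zeta/(k+q)$. Then $(\mathsf a,\mathsf b)$ is identified
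with $Z$. The lines $b=0$, $a=zb$, $a=b$ and $a=0$ have arguments
$\gamma_{k+q}<\gamma_k<\gamma_0<\gamma_{-p}$ modulo $\pi$, respectively.

The first two lines are the eigenlines of $M_v$, with eigenvalues $1+q/v$ and $1$. The last two are
the eigenlines of $N_u$, with eigenvalues $1$ and $u/(p+u)$. As all the eigenvalues are positive,
each map acts on arguments as an increasing homeomorphism of $\mathbb R$ that fixes every argument
of its eigenlines. Let $T_{u,v}$ be the resulting action of $N_uM_v$, which is continuous in $(u,v)$.
For every integer $l$,
\begin{equation}\label{eq:T}
T_{u,v}(l\pi)<l\pi+\pi/2,\qquad T_{u,v}(l\pi+\gamma_{k+q})>l\pi+\gamma_{k+q}.
\end{equation}
The first inequality holds because $M_v$ fixes $l\pi+\gamma_{k+q}$ and $N_u$ fixes $l\pi+\gamma_0$.
For the second, note also that $u/(p+u)<1$, so $N_u$ moves each point of the interval
$((l-1)\pi+\gamma_{-p},\,l\pi+\gamma_0)$ to the right. Furthermore,
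\begin{equation}\label{eq:model}
T_{u+1,v}(\phi(u,v))=\phi(u+1,v-1),\qquad(u,v)\in D,\quad v\ge1.
\end{equation}
Indeed, by Lemma~\ref{lem:hahn}, both sides are continuous arguments of $Z(u+1,v-1)$ on a convex set.
They therefore differ by a constant. Both tend to $\pi/2$ when $u=0$ and $v\to\infty$, so the
constant is zero.

\medskip
Step 2: Counting half-turns. Suppose that $z_k=z$, and take the solution of \eqref{eq:rec} with
$a_1=b_1=1$. Its successive arguments are $\psi_1=\pi/2$ and $\psi_{y+1}=T_{u_{y+1},v_y}(\psi_y)$. By
the second inequality in \eqref{eq:T}, the integers $n_y=\fl{(\psi_y-\gamma_{k+q})/\pi}$ are
nondecreasing, and $n_1=0$. Each nonzero $b_y$ has sign $(-1)^{n_y}$. Since $b$ changes sign $k$
times, $n_m\ge k$. The condition $a_m=zb_m$ gives $\psi_m\equiv\gamma_k\pmod\pi$. Hence, by
Lemma~\ref{lem:angle}(c),
\begin{equation}\label{eq:end}
\psi_m\ge k\pi+\gamma_k=\phi(u_m,v_m).
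\end{equation}
Put $c_y=\fl{\psi_y/\pi}$. Then $c_1=0$ and $c_m\ge k$, and the first inequality in \eqref{eq:T} gives
$c_{y+1}\le c_y+1$. Therefore
\[
c_y\le y-1,\qquad k-c_y\le m-y.
\]
It follows that Lemma~\ref{lem:mono} applies at every point of $Q_y$ where $\phi=\psi_y$.

Consider a segment in $Q_y$ along which either $u$ increases with $v>0$ fixed, or $v$ decreases with
$u>0$ fixed. The derivative of $\phi$ along the segment is positive whenever $\phi=\psi_y$.
Consequently, if $\phi\ge\psi_y$ at the start of the segment, then $\phi>\psi_y$ at all its later
points.

\medskip
Step 3: Comparison. We show by induction that $\phi(u_y,v_y)\ge\psi_y$. For $y=1$, both sides are
$\pi/2$. Suppose that the inequality holds for some $y<m$. Increase $u$ from $u_y$ to $u_{y+1}-1$ with
$v=v_y\ge1$ fixed. By Step 2, $\phi(u_{y+1}-1,v_y)\ge\psi_y$. Apply the increasing map
$T_{u_{y+1},v_y}$ and use \eqref{eq:model} to get
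\[
\phi(u_{y+1},v_y-1)\ge\psi_{y+1}.
\]
Now decrease $v$ from $v_y-1$ to $v_{y+1}$ with $u=u_{y+1}\ge1$ fixed. This segment lies in $Q_{y+1}$,
so Step 2 gives $\phi(u_{y+1},v_{y+1})\ge\psi_{y+1}$.

If some inequality in \eqref{eq:uv} is strict, one of these segments has positive length. The
comparison then becomes strict and stays strict, which gives $\phi(u_m,v_m)>\psi_m$. This contradicts
\eqref{eq:end} and proves the claim.

\medskip
Step 4: Conclusion. Suppose that $z_k<z$. Since $z_k>1$, there is an $\eta\in(0,1)$ with
$z_k=(1+k\eta\sigma)(1+k\eta\tau)$. The conditions \eqref{eq:shape} hold strictly for
$(\eta\sigma,\eta\tau)$, which contradicts the claim applied to that pair. This proves
\eqref{eq:main}. The claim also shows that equality for one $k$ forces equality throughout
\eqref{eq:shape}.

Conversely, suppose that equality holds throughout \eqref{eq:shape}. By Lemmas~\ref{lem:hahn}
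and~\ref{lem:angle}, for each $1\le k<m$, the values of $(\mathsf a,\mathsf b)$ at $(y-1,m-y)$ form a
nonzero solution of \eqref{eq:rec} with $z=(1+k\sigma)(1+k\tau)$. These $m-1$ values of $z$ exceed one
and increase with $k$, so they are $z_1,\ldots,z_{m-1}$.

Finally, if $\sigma$ or $\tau$ is zero, replace $s_y$ by $s_y+(y-1)\epsilon$ and $r_y$ by
$r_y+(m-y)\epsilon$. Apply \eqref{eq:main} with $(\sigma+\epsilon,\tau+\epsilon)$, and let
$\epsilon\downarrow0$. The eigenvalues of \eqref{eq:J} are continuous in $\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ifr}}

\begin{proof}
We have $s_{y+1}-s_y=1+G(y)[1/g(y+1)-1/g(y)]\ge1$, so we may take $\sigma=1$. In (i), we may take
$\tau=0$. In (ii), the mass function of $X'$ is nondecreasing, and the same calculation in reversed time
allows $\tau=1$. The models with equality in \eqref{eq:shape} and $\sigma=1$ have uniform $G$ and
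increasing hazard rates. Letting $\tau\downarrow0$ in these models shows that (i) is sharp. For (ii),
take $f(1)=\cdots=f(m)$ and let any mass beyond $m$ tend to zero.

For uniform $G$ and any $F$, $e_1\ge\alpha\ge g(1)=1/m$. Now let $\lambda(2),\ldots,\lambda(m-1)$ tend to
zero. Then $\alpha$ tends to $\alpha_0=1-\lambda(1)+\lambda(1)/m$. For $h=\mathbf 1_{X>1}$,
\[
\E\Var(h\mid Y)\to\frac{\lambda(1)[1-\lambda(1)]}{m\alpha_0},\qquad
\Var h\to\frac{\lambda(1)[1-\lambda(1)]}{m\alpha_0^2}.
\]
The ratio \eqref{eq:ratio} thus tends to $\alpha_0$, which tends to $1/m$ as $\lambda(1)\to1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cont}}

\begin{proof}
For any bivariate law, $\rho_k$ is the supremum, over pairs of $(k+1)$-dimensional subspaces of the two
marginal $L^2$ spaces, of the least singular value of the form $\mathrm E[a(Y)b(X)]$ on that pair. By
density, it suffices to use subspaces spanned by bounded continuous functions. The Gram matrices of such
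functions converge under weak convergence of the law. Hence an upper bound on $\rho_k$ is preserved under
weak limits.

Write $s=G/g$ and $r=(1-F)/f$, and fix $[x_-,x_+]\subset I$. Let $\delta=(x_+-x_-)/(m-1)$ and
$x_y=x_-+(y-1)\delta$. Define a discrete model on this grid by $s_1=r_m=1$ and
\[
s_y=1+s(x_y)/\delta\quad(y>1),\qquad r_y=1+r(x_y)/\delta\quad(y<m).
\]
It satisfies \eqref{eq:shape}, so Theorem~\ref{thm:main} bounds its $\rho_k$ when $m>k$. The functions $s$
and $r$ are positive and monotone on $[x_-,x_+]$. By Riemann sums, for $x_-<x<x_+$ and $m\to\infty$,
\[
\prod_{x_y>x}\Big(1-\frac1{s_y}\Big)\to\frac{G(x)}{G(x_+)},\qquad
\prod_{x_y\le x}\Big(1-\frac1{r_y}\Big)\to\frac{1-F(x)}{1-F(x_-)}.
\]
The limiting entry distribution has its only atom at $x_-$, and the limiting lifetime distribution has its
only atom at $x_+$. Their product gives no mass to the diagonal. The truncated discrete laws therefore
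converge weakly. Their limit is the law under $H_*$ of $(\min(X,x_+),\max(Y,x_-))$ given $X\ge x_-$ and
$Y\le x_+$. This law in turn converges weakly to $H_*$ as $[x_-,x_+]$ increases to $I$.
\end{proof}

\end{document}
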